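\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\abs}[1]{|#1|}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Sharp Factor of Two for Escaping\\ Locally 2-Optimal Set Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition of $N$ numbers into two sets is locally 2-optimal if moving at most two elements cannot reduce the difference of the set sums. Such a partition can be found in quadratic time. We ask how high the difference must rise before a sequence of such moves reaches a better partition, and we find a sharp threshold at the factor two. The least possible peak between two given partitions, called their barrier, can be approximated within a factor of $2$ in $O(N\log N)$ arithmetic operations. Twice the barrier always admits a path of $O(N^2)$ moves. In contrast, for every fixed even $D\geq16$, it is PSPACE-hard to tell whether a given locally 2-optimal partition can be improved with peak at most $D$ or only with peak at least $2D-14$. This holds for distinct positive integers written in unary, even when a perfect partition is supplied. Hence every constant factor below $2$ is PSPACE-hard to achieve. Paths within such a factor can also require $2^{\Omega(N^{1/4})}$ moves. The threshold is specific to moves of two elements: for single-element moves, we give a polynomial-time approximation scheme for the barrier.
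\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Set Partition Problem and Its Barriers}
In set partition optimization, $N$ numbers are to be divided into two sets whose sums are as close as possible. The problem is NP-hard \cite{karp}. Gokcesu and Gokcesu \cite{gg} therefore settle for a partition that no movement of at most two elements can improve, and they compute one in $O(N^2)$ time at any input precision.

A locally 2-optimal partition need not be globally optimal. A search that continues from it with the same moves has to accept steps that do not improve. The basic quantity is then the \emph{barrier}: the smallest tolerance on the sum difference under which one partition can be turned into another. This paper determines how well that quantity can be approximated.

\subsection{Example Applications}
Barriers govern the heuristics that extend local search. Record-to-record travel accepts every move that stays within a set deviation from the best value found \cite{dueck}, so the deviation must be large enough to clear a barrier. In simulated annealing, the depths of the local minima determine which cooling schedules converge \cite{hajek}. For number partitioning, annealing has been studied experimentally in \cite{johnson}, and barrier trees in \cite{stadler}.

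The same quantity appears in load balancing. Suppose that two machines must pass from one assignment of jobs to another by transfers and swaps. The barrier is the largest imbalance that they cannot avoid on the way. Related questions are studied for fair allocations of goods \cite{frank}.

\subsection{Existing Algorithms and Hardness Results}
Improving moves of at most two elements are well understood. Besides the algorithm of \cite{gg}, Rohwedder, Safari and Vredeveld \cite{rsv} show that every sequence of them has length $O(N^4)$. They also show that improving moves of three elements can continue for exponentially many steps.

The closest work on moves that need not improve is in combinatorial reconfiguration. Ito and Demaine \cite{ito} move one element at a time and keep a subset sum inside an interval. They prove that reachability is NP-hard. They also give an approximation scheme for maximizing the smallest sum along the way. Its error is a fraction of a whole set sum, which can be far larger than the barrier.

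Cardinal, Demaine, Eppstein, Hearn and Winslow \cite{cardinal} require the sum to stay exactly fixed. They prove that reachability is then PSPACE-complete for moves of three elements, and they observe that it is trivial for moves of two. To our knowledge, no hardness result was known for moves of two elements with a positive tolerance.

For Set Cover Reconfiguration, Hirahara and Ohsaka \cite{ho} proved an optimal PSPACE-hardness factor of $2-o(1)$ using probabilistically checkable proofs. Our reduction is elementary and does not use that machinery.

\subsection{Contributions}
For moves of at most two elements, the barrier between two given partitions can be approximated within a factor of $2$ by sorting. A path of at most $N(N+1)/2$ moves stays within this estimate (Theorem~\ref{thm:upper}).

Our main result is that this factor is optimal unless $\mathrm{P}=\mathrm{PSPACE}$. For every fixed even $D\geq16$, it is PSPACE-hard to distinguish a barrier of at most $D$ from one of at least $2D-14$. The inputs may be written in unary, and the first partition is locally 2-optimal. The same gap holds when any better partition is accepted as the destination (Theorem~\ref{thm:main}). In particular, reachability is PSPACE-complete at the fixed tolerance $16$.

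The factor $2$ is a threshold in two further senses. Below it, paths can require $2^{\Omega(N^{1/4})}$ moves, with no complexity assumption (Theorem~\ref{thm:long}). When no destination is given, approximating the tolerance needed for an improvement drops from PSPACE-complete to NP-complete at exactly this factor (Theorem~\ref{thm:escape}).

Finally, the barrier for single-element moves has a polynomial-time approximation scheme. For three elements, the result of \cite{cardinal} excludes every factor unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem~\ref{thm:other}). Under that assumption, the approximation thresholds for moves of at most one, two and three elements are $1$, $2$ and $\infty$.

\subsection{Organization}
\begin{itemize}
	\item Section~\ref{sec:prob} defines the barrier and escape problems.
	\item Section~\ref{sec:method} gives the algorithm and its basic properties.
	\item Section~\ref{sec:constr} constructs the hard instances.
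	\item Section~\ref{sec:analyses} states and proves the theorems.
	\item Section~\ref{sec:disc} closes with open questions.
\end{itemize}

\section{Barrier and Escape Problems for Set Partitions}\label{sec:prob}
The input is a list of real numbers $x_1,\ldots,x_N$. We identify a partition with the set $A\subseteq\{1,\ldots,N\}$ of indices in its first set, and write
\begin{align}
	\delta(A)=\sum_{i\in A}x_i-\sum_{i\notin A}x_i,\qquad \Delta(A)=\abs{\delta(A)}.
\end{align}
The partition is \emph{perfect} if $\Delta(A)=0$. A partition $B$ is \emph{better} than $A$ if $\Delta(B)<\Delta(A)$.

A \emph{$k$-move} changes the set of at most $k$ elements. Following \cite{gg}, a partition is \emph{locally 2-optimal} if no 2-move gives a better one.

\begin{definition}
A $k$-path is a sequence of partitions in which consecutive members differ by a $k$-move. Its height is the largest value of $\Delta$ on it, including at its ends. The barrier $\beta_k(A,B)$ is the least height of a $k$-path from $A$ to $B$. The escape height of $A$ is
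\begin{align}
	\eta(A)=\min\{\beta_2(A,B):\Delta(B)<\Delta(A)\},
\end{align}
with $\eta(A)=\infty$ if $A$ is globally optimal.
\end{definition}

Unless stated otherwise, moves and paths are 2-moves and 2-paths. To approximate a quantity $\beta$ within a factor $\rho$ is to return a number in $[\beta,\rho\beta]$.

\begin{definition}
Fix $\rho\geq1$. An instance of $\rho$-\textsc{Escape} consists of integer inputs, a locally 2-optimal partition $A$ and an integer $D\geq0$. The answer must be yes if $\eta(A)\leq D$ and no if $\eta(A)>\rho D$. Either answer is allowed otherwise.
\end{definition}

Such a problem belongs to a complexity class if some language in the class always gives an allowed answer. Hardness refers to polynomial-time reductions that produce only instances with a required answer.

As in \cite{gg}, a negative element can be replaced by its absolute value and placed in the opposite set. This preserves $\delta$ and all moves. We therefore assume that the inputs are nonnegative.

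\section{Finding a Path within Twice the Barrier}\label{sec:method}
The algorithm combines two known ideas. The first is the decomposition of a swap into swaps of consecutive elements, used in \cite{gg}. The second is the greedy rule that orders gains and losses so that a running total stays small, familiar from the stock size problem \cite{stock}.

Given partitions $A$ and $B$, it proceeds as follows:
\begin{enumerate}
	\item Sort the inputs so that $0=x_0\leq x_1\leq\cdots\leq x_N$. For $1\leq i\leq N$ and any partition $C$, let
	\begin{align*}
		g_i=x_i-x_{i-1},\qquad q_i(C)=\abs{C\cap\{i,\ldots,N\}}.
	\end{align*}
	\item Let $\gamma$ be the largest $g_i$ with $q_i(A)\neq q_i(B)$, or $0$ if $A=B$. Compute
	\begin{align*}
		\lambda(A,B)=\max\{\Delta(A),\Delta(B),\gamma\},
	\end{align*}
	and report $2\lambda(A,B)$ as the estimate.\label{step:est}
	\item To construct a path, set $C=A$.
	\item Call an index $j$ \emph{raisable} if $q_j(C)<q_j(B)$, $j\notin C$, and either $j=1$ or $j-1\in C$. Call it \emph{lowerable} if $q_j(C)>q_j(B)$, $j\in C$, and either $j=1$ or $j-1\notin C$. Stop if neither kind exists.\label{step:loop}
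	\item If both kinds exist, choose a raisable $j$ when $\delta(C)\leq0$ and a lowerable $j$ otherwise. If only one kind exists, choose $j$ of that kind.\label{step:choose}
	\item Move element $j$ to the other set, together with element $j-1$ if $j>1$. Return to Step~\ref{step:loop}.
\end{enumerate}

Summation by parts gives
\begin{align}
	\delta(C)=2\sum_{i=1}^N g_iq_i(C)-\sum_{i=1}^Nx_i.\label{eq:parts}
\end{align}

\begin{proposition}\label{prop:lower}
	We have $\beta_2(A,B)\geq\lambda(A,B)$.
	\begin{proof}
		No 2-move raises one count $q_i$ and lowers another. This is clear if its elements travel in the same direction. A swap changes the counts on one interval of indices, all by the same amount. By \eqref{eq:parts}, a move that changes $q_i$ therefore changes $\delta$ by at least $2g_i$. One of its ends has $\Delta\geq g_i$. Every path from $A$ to $B$ changes each count on which they differ, and it contains both $A$ and $B$.
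	\end{proof}
\end{proposition}

\begin{lemma}\label{lem:progress}
	If $q_i(C)<q_i(B)$ for some $i$, a raisable index exists. If $q_i(C)>q_i(B)$ for some $i$, a lowerable index exists.
	\begin{proof}
		The largest $j$ with $q_j(C)<q_j(B)$ lies in $B\setminus C$. If $j>1$ and $j-1\notin C$, then
		\begin{align*}
			q_{j-1}(C)=q_j(C)<q_j(B)\leq q_{j-1}(B),
		\end{align*}
		and we replace $j$ by $j-1$. This descent ends at a raisable index. The second claim follows by complementing $C$ and $B$.
	\end{proof}
\end{lemma}

\begin{lemma}\label{lem:path}
	The algorithm reaches $B$ in at most $N(N+1)/2$ moves. Its path has height at most $\max\{\Delta(A),\Delta(B),2\gamma\}$.
	\begin{proof}
		Each move changes only $q_j(C)$, and brings it one closer to $q_j(B)$. By Lemma~\ref{lem:progress}, the algorithm stops only at $B$. The number of moves is
		\begin{align*}
			\sum_{i=1}^N\abs{q_i(A)-q_i(B)}\leq N(N+1)/2.
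		\end{align*}
		Only counts on which $A$ and $B$ differ are changed, so each move changes $\delta$ by at most $2\gamma$. While both kinds of index exist, $\delta$ moves toward zero or across it. Hence $\Delta(C)\leq\max\{\Delta(A),2\gamma\}$ during this phase. Once one kind is absent, all nonzero differences $q_i(B)-q_i(C)$ have the same sign, by Lemma~\ref{lem:progress}. From then on, $\delta(C)$ moves monotonically to $\delta(B)$.
	\end{proof}
\end{lemma}

\section{Constructing Instances That Force the Factor Two}\label{sec:constr}
We arrange the inputs in widely separated chains whose consecutive elements differ by about $2H$. Below a height of about $4H$, moves that raise $\delta$ must alternate with moves that lower it. The single bound on $\Delta$ then enforces two constraints: a conservation law for the positions in the chains, and a budget for the accumulated deviations from $2H$. These two constraints are enough to simulate a PSPACE-hard system, and an honest simulation needs a height of only about $2H$.

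\subsection{Guarded Swaps and Toggles}
A \emph{guarded swap system} has a ground set $U$ of size $m$ and rules $(a_r,b_r,Z_r)$ for $1\leq r\leq R$. Here $a_r$ and $b_r$ are distinct elements of $U$, and $Z_r\subseteq U\setminus\{a_r,b_r\}$. Rule $r$ applies to a set $Y\subseteq U$ that avoids $Z_r$ and contains exactly one of $a_r,b_r$. It replaces that element by the other. The question is whether a given set $I$ can be turned into a given set $J$ of the same size.

We use the sliding token theorem of Hearn and Demaine \cite{hd}. It states that the following is PSPACE-complete: given two independent sets of a graph, decide whether one can be turned into the other by repeatedly replacing a vertex with a neighbor while keeping the set independent. This is a guarded swap system. Each edge $ab$ gives a rule whose guard consists of all other neighbors of $a$ or $b$. Reachability in guarded swap systems is therefore PSPACE-hard.

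A \emph{toggle system} has toggles $1,\ldots,n$ with positive integer weights $w_c$ of total $W$. It also has a set $\mathcal{P}$ of permitted pairs $(u,c)$, where $u$ is an integer with $0\leq u\leq W-w_c$. Write $w(T)$ for the weight of a set $T$ of toggles. For $c\notin T$, the sets $T$ and $T\cup\{c\}$ are adjacent if $(w(T),c)\in\mathcal{P}$. A \emph{solution} is a walk from the empty set to the set of all toggles.

\begin{lemma}\label{lem:toggle}
	From a guarded swap system with sets $I,J$, one can construct in polynomial time a toggle system with $n=m+R+1$ and $W=O(m(R+1)^2)$. It has a solution if and only if $J$ is reachable from $I$. A solution of length $p$ yields a sequence of at most $p$ rule applications from $I$ to $J$.
	\begin{proof}
		The toggles are the elements of $U$, each of weight $1$, and selectors $\sigma_1,\ldots,\sigma_{R+1}$, where $\sigma_r$ has weight $3mr$. View a permitted pair $(u,c)$ as an edge with label $c$ between the integers $u$ and $u+w_c$. Let $\kappa=\abs{I}$. We permit exactly the edges of the following arms, where each set is listed in a fixed order.
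		\begin{itemize}
			\item The entry arm runs from $0$ to $\kappa$. Its labels are the elements of $I$.
			\item The arm of rule $r$ runs upward from $\kappa$. Its labels are $\sigma_r$ and then the elements of $Z_r$. It ends with two parallel edges labeled $a_r$ and $b_r$.
			\item The exit arm runs from $\kappa$ to $W$. Its labels are the elements of $U\setminus J$, then $\sigma_{R+1}$, then $\sigma_1,\ldots,\sigma_R$.
		\end{itemize}
		Apart from $\kappa$, the arm of rule $r$ lies in $[3mr,3mr+2m]$. The exit arm lies in $[\kappa,m]\cup[3m(R+1),W]$. Thus the arms meet only at $\kappa$. Within an arm, the labels are distinct.

		Along a solution, $w(T)$ traces a walk on these arms. At its first visit to $\kappa$, we have $T=I$. Between consecutive visits to $\kappa$, it stays in one arm. It crosses every edge other than the parallel pair equally often in both directions. Hence either $T$ is unchanged, or $a_r$ and $b_r$ have been exchanged for some $r$. In the latter case the walk reached the end of arm $r$, so it added every element of $Z_r$. These elements were absent at $\kappa$, and the exchange is an application of rule $r$. After the last visit to $\kappa$, the net effect is to add $U\setminus J$ and all selectors. So $T=J$ at that visit.

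		Conversely, we enter with $I$, perform each rule application by one trip along its arm, and exit with $J$.
	\end{proof}
\end{lemma}

\subsection{The Partition Instance}
Given a toggle system and an integer $H\geq5$, the construction is as follows:
\begin{enumerate}
	\item Set
	\begin{align*}
		Q&=2H(n+1), & L_c&=w_cQ,\\
		\tau_c&=2Hc, & V&=WQ+2H-1.
	\end{align*}
	Note that $2H\leq\tau_c\leq L_c-2H$.
	\item Define the set of \emph{notches}
	\begin{align*}
		\mathcal{N}=\{uQ+\tau_c:(u,c)\in\mathcal{P}\}\cup\{V,V+1\}.
	\end{align*}
	\item Write $y^+=\max\{y,0\}$. For integers $0\leq t\leq L_c$ and $0\leq v\leq V+1$, define
	\begin{align*}
		f_c(t)&=\min\{t,L_c-t,H\}+(H-\abs{t-\tau_c})^+,\\
		h(v)&=\min\{\dist(v,\mathcal{N}),H\}+(H-v)^+.
	\end{align*}
	\item Form $n+2$ chains of offsets.
	\begin{itemize}
		\item Chain $c\leq n$ has the offset $2Ht+f_c(t)$ at each position $0\leq t\leq L_c$.
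		\item Chain $n+1$, the slack chain, has the offset $2Hs+s$ at each position $0\leq s\leq2H$.
		\item Chain $n+2$, the control chain, has the offset
		\begin{align*}
			o(v)=2H(V-v)+h(v)+H
		\end{align*}
		at each position $0\leq v\leq V$. It also has an \emph{upper terminal} with offset $o(0)+H+1$ and a \emph{lower terminal} with offset $o(V)-H=0$.
	\end{itemize}
	\item Let $G$ be the largest offset plus $4H$. For each offset $y$ of chain $j$, create the input $jG+y$.
	\item Create one more input $z$, the anchor. A \emph{configuration} is a partition whose first set consists of $z$ and exactly one element of each chain, called its token.
	\item Let $A$ be the configuration with the control token on the upper terminal and all other tokens at position $0$. Let $B$ have the control token on the lower terminal and all other tokens at their last positions. Choose $z$ so that $\delta(A)=2$.
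\end{enumerate}

In each of $f_c$ and $h$, one summand is constant wherever the other varies. Both functions thus change by at most $1$ between consecutive arguments. They are nonnegative and satisfy
\begin{align*}
	f_c(0)=f_c(L_c)&=0, & f_c(\tau_c)&=2H,\\
	h(V)=h(V+1)&=0, & h(0)&=2H.
\end{align*}
Offsets at consecutive positions therefore differ by $2H-1$, $2H$ or $2H+1$. They increase with $t$ and $s$, and they decrease with $v$.

Every chain has at least three elements in the second set of $A$. So chain $j$ adds at least $jG$ more to the second sum than to the first, which gives $z\geq(n+3)G$. It follows that the inputs are distinct positive integers, each at least $4H$. Two inputs differ by at least $4H$ unless they belong to the same chain. There are $N=O(HnW)$ inputs, and their values are polynomial in $H$, $n$ and $W$.

A configuration is \emph{regular} if its control token is not on a terminal. It is then described by the positions $t=(t_1,\ldots,t_n)$, $s$ and $v$. Define its \emph{level} and \emph{energy} by
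\begin{align}
	\ell=\sum_ct_c+s-v,\qquad E=\sum_cf_c(t_c)+s+h(v).
\end{align}
Its first sum exceeds that of $A$ by $2H\ell+E-3H-1$. Hence
\begin{align}
	\delta=4H\ell+2E-6H.\label{eq:delta}
\end{align}

Write $L=(L_1,\ldots,L_n)$. Let $A'$ and $B'$ be the regular configurations $(0,0,0)$ and $(L,2H,V)$. They are one move from $A$ and $B$, respectively. Both have energy $2H$, and their levels are $0$ and $1$. Thus
\begin{align*}
	\delta(A')=-2H,\qquad\delta(B')=2H,\qquad\delta(B)=0.
\end{align*}
All values of $\delta$ have the same parity, so a partition is better than $A$ exactly when it is perfect.

\begin{lemma}\label{lem:complete}
	If the toggle system has a solution, then $\beta_2(A,B)\leq2H+6$.
	\begin{proof}
		Represent a set $T$ of toggles by $t_c=L_c$ for $c\in T$ and $t_c=0$ otherwise. Replace each step of the solution by running one coordinate across its chain. This gives a sequence of vectors $t$ from $0$ to $L$ with unit steps. For these vectors and $0\leq s\leq2H$, put
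		\begin{align*}
			\varphi(t,s)=\sum_cf_c(t_c)+s+h\Big(\sum_ct_c+s\Big).
		\end{align*}
		A step in $t$ changes $\varphi$ by at most $2$. Increasing $s$ by one raises $\varphi$ by $0$, $1$ or $2$. We claim that
		\begin{align}
			\varphi(t,0)\leq2H\leq\varphi(t,2H).\label{eq:bracket}
		\end{align}
		The second inequality is immediate. For the first, suppose that $t$ lies on the run between $T$ and $T\cup\{c\}$. Then $v=\sum_bt_b$ equals $w(T)Q+t_c$, and $w(T)Q+\tau_c$ is a notch. So $v\geq t_c$ and $\dist(v,\mathcal{N})\leq\abs{t_c-\tau_c}$. This gives
		\begin{align*}
			\min\{t_c,L_c-t_c,H\}+(H-v)^+&\leq H,\\
			(H-\abs{t_c-\tau_c})^++\min\{\dist(v,\mathcal{N}),H\}&\leq H.
		\end{align*}
		The left sides add up to $\varphi(t,0)$, which proves \eqref{eq:bracket}.

		We now construct a walk of pairs $(t,s)$. It starts at $(0,0)$, where $\varphi=2H$. After each step in $t$, we restore $\varphi\in\{2H-1,2H\}$ by unit steps in $s$, upward if $\varphi$ is too small and downward if it is too large. This succeeds by \eqref{eq:bracket}, because a step cannot skip both values. When $t$ has reached $L$, we raise $s$ to $2H$. Since $\varphi(L,2H)=2H$, this last part stays in $\{2H-1,2H\}$. We stop at the first visit to $(L,2H)$. Throughout the walk,
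		\begin{align*}
			2H-3\leq\varphi\leq2H+2.
		\end{align*}

		Represent each pair except the last by the configuration with $v=\sum_ct_c+s$. It has level $0$ and energy $\varphi$. Each step of the walk is made by two swaps. If it increases a position, we move that token first and then increase $v$. If it decreases a position, we first decrease $v$ and then move that token. The intermediate configuration has level $1$ and energy in $[2H-4,2H+3]$. In the last step we make only the first swap, which gives $B'$.

		By \eqref{eq:delta}, we have $-2H-6\leq\delta\leq-2H+4$ at level $0$, and $2H-8\leq\delta\leq2H+6$ at level $1$. Adding the moves from $A$ to $A'$ and from $B'$ to $B$ completes the path.
	\end{proof}
\end{lemma}

For the converse, call a partition \emph{low} if $\Delta<4H-2$. A path is low if all its partitions are low.

\begin{lemma}\label{lem:alternate}
	The partition $A$ is locally 2-optimal. Every low path from $A$ to a better partition contains a subpath from $A'$ to $B'$ with the following properties. All its partitions are regular configurations with $\ell\in\{0,1\}$ and $E<3H$, and each move shifts one token by one position.
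	\begin{proof}
		We ignore moves that change nothing. A move between low partitions changes the first sum by less than $4H-2$. Every input is at least $4H$, and inputs that do not share a chain differ by at least $4H$. So the move is a swap within one chain. A low path from $A$ thus consists of configurations.

		Consider a configuration other than $A$ that uses the upper terminal. Some other token has left position $0$, so $\delta\geq2+2(2H-1)$ and the configuration is not low. Likewise, a configuration other than $B$ that uses the lower terminal has $\delta\leq-2(2H-1)$ and is not low.

		A move from $A$ to a low partition must therefore take the control token to some position $v$. For $v\geq1$ the result has $\delta\leq-2H-2(2H-1)$. Hence $A'$ is the only low neighbor of $A$. Since $\Delta(A')>\Delta(A)$, the partition $A$ is locally 2-optimal. By the same argument, $B'$ is the only low neighbor of $B$.

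		Next consider a move between low regular configurations. Positions at distance two or more have offsets that differ by at least $4H-2$. So the move shifts one token by one position. It changes $\ell$ by one, and it changes $\delta$ by at least $4H-2$ in the same direction. Both ends are low, so an increasing move goes from $\delta<0$ to $\delta>0$. A decreasing move goes from $\delta>0$ to $\delta<0$.

		The two kinds of move must therefore alternate. On any low path of regular configurations that starts at $A'$, every member satisfies
		\begin{align*}
			(\ell=0\text{ and }\delta<0)\quad\text{or}\quad(\ell=1\text{ and }0<\delta<4H-2).
		\end{align*}
		In both cases \eqref{eq:delta} gives $E<3H$, and the configuration is not perfect.

		Now cut the given path at its first perfect partition, and discard everything before its last remaining visit to $A$. It goes from $A$ to $A'$ and continues through regular configurations. None of these is perfect, so it ends by going from $B'$ to $B$.
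	\end{proof}
\end{lemma}

\begin{lemma}\label{lem:sound}
	If a low path of $p$ moves leads from $A$ to a better partition, then the toggle system has a solution of length at most $p$.
	\begin{proof}
		Take the subpath of Lemma~\ref{lem:alternate}, and decode each configuration as
		\begin{align*}
			T=\{c:t_c>\tau_c\}.
		\end{align*}
		This set is empty at $A'$ and contains all toggles at $B'$. It suffices to show that every change of the decoded set is permitted.

		Such a change shifts some $t_c$ between $\tau_c$ and $\tau_c+1$. Consider the end of the move at which $t_c=\tau_c$, and let $T$ be its decoded set. The other end decodes to $T\cup\{c\}$. Since $f_c(\tau_c)=2H$ and $E<3H$,
		\begin{align}
			\sum_{b\neq c}f_b(t_b)+s+h(v)\leq H-1.\label{eq:budget}
		\end{align}
		For $b\neq c$, we have $f_b(t_b)<H$, so $t_b$ is within $f_b(t_b)$ of an end of its chain. This end is $L_b$ if $b\in T$ and $0$ otherwise, because $\tau_b$ is at least $2H$ from both ends. Similarly, $v$ is within $h(v)$ of some notch $\nu$. We also have $v=\sum_bt_b+s-\ell$ with $\ell\in\{0,1\}$. Together with \eqref{eq:budget}, these facts give
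		\begin{align*}
			\abs{\nu-w(T)Q-\tau_c}\leq H.
		\end{align*}
		Since $w(T)Q+\tau_c\leq WQ-2H$, the notch $\nu$ is neither $V$ nor $V+1$. Thus $\nu=uQ+\tau_b$ for some $(u,b)\in\mathcal{P}$. Both $\nu$ and $w(T)Q+\tau_c$ are multiples of $2H$, so they are equal. Dividing by $2H$, we obtain
		\begin{align*}
			u(n+1)+b=w(T)(n+1)+c.
		\end{align*}
		As $1\leq b,c\leq n$, it follows that $(w(T),c)=(u,b)\in\mathcal{P}$.
	\end{proof}
\end{lemma}

\section{Analyses of the Algorithm and Its Optimality}\label{sec:analyses}
We now establish, in order:
\begin{enumerate}
	\item the guarantee of the algorithm, and the hardness of every smaller factor;
	\item the same threshold for path lengths and for the escape problem;
	\item the different behavior of moves of one and of three elements.
\end{enumerate}

\begin{theorem}\label{thm:upper}
	For real inputs and given partitions $A,B$, the barrier $\beta_2(A,B)$ can be approximated within a factor of $2$ using $O(N\log N)$ arithmetic operations and comparisons, and $O(N)$ stored numbers. There is a path from $A$ to $B$ of height at most $2\beta_2(A,B)$ with at most $N(N+1)/2$ moves.
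	\begin{proof}
		Proposition~\ref{prop:lower} and Lemma~\ref{lem:path} give
		\begin{align}
			\lambda(A,B)\leq\beta_2(A,B)\leq2\lambda(A,B),\label{eq:sandwich}
		\end{align}
		together with the required path. The estimate in Step~\ref{step:est} needs one sort and one linear scan.
	\end{proof}
\end{theorem}

\begin{theorem}\label{thm:main}
	Fix an even integer $D\geq16$. Consider distinct positive integer inputs written in unary, a locally 2-optimal partition $A$ with $\Delta(A)=2$, and a perfect partition $B$. It is PSPACE-hard to distinguish the cases
	\begin{enumerate}
		\item $\eta(A)\leq\beta_2(A,B)\leq D$;
		\item $\beta_2(A,B)\geq\eta(A)\geq2D-14$.
	\end{enumerate}
	Consequently, approximating $\beta_2$ or $\eta$ within any constant factor $\rho<2$ is PSPACE-hard. Deciding whether $\beta_2(A,B)\leq16$ is PSPACE-complete, and so is deciding whether $\eta(A)\leq16$.
	\begin{proof}
		Start from a guarded swap system. Apply Lemma~\ref{lem:toggle}, and then the construction with $H=(D-6)/2\geq5$. The number and the values of the inputs are polynomially bounded, so the instance can be written in unary in polynomial time. The partition $A$ is locally 2-optimal by Lemma~\ref{lem:alternate}. Since $B$ is better than $A$, we have $\eta(A)\leq\beta_2(A,B)$.

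		If $J$ is reachable from $I$, Lemma~\ref{lem:complete} gives $\beta_2(A,B)\leq2H+6=D$. Otherwise, Lemma~\ref{lem:sound} gives $\eta(A)\geq4H-2=2D-14$.

		For $\rho<2$, choose $D$ with $\rho D<2D-14$. An approximation within $\rho$ then separates the two cases. For $D=16$, the cases are at most $16$ and at least $18$. Finally, both decision problems lie in PSPACE for any given tolerance. One can guess a path move by move while storing only the current partition, and nondeterministic polynomial space equals PSPACE \cite{savitch}.
	\end{proof}
\end{theorem}

The next result needs no complexity assumption.

\begin{theorem}\label{thm:long}
	Fix $1\leq\rho<2$. For infinitely many $N$, there are $N$ polynomially bounded positive integers and a locally 2-optimal partition $A$ with $\eta(A)<\infty$ for which the following holds. Every path of height at most $\rho\,\eta(A)$ from $A$ to a better partition has $2^{\Omega(N^{1/4})}$ moves.
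	\begin{proof}
		We use the classical Chinese rings puzzle on $p$ bits. Bit $1$ may always be flipped. Bit $i>1$ may be flipped when bit $i-1$ is $1$ and all earlier bits are $0$. The graph of this puzzle is a path through all $2^p$ words, the reflected Gray code \cite{knuth}.

		Encode a word by the set of its pairs (index, value). Flipping bit $i$ swaps $(i,0)$ and $(i,1)$. Its guard is empty for $i=1$, and otherwise equals
		\begin{align*}
			\{(i-1,0)\}\cup\{(j,1):j<i-1\}.
		\end{align*}
		Let $I$ and $J$ encode the two ends of the path. We have $m=2p$ and $R=p$, so $n=O(p)$ and $W=O(p^3)$.

		Fix $H\geq5$ with $\rho(2H+6)<4H-2$. The partition instance has $N=O(p^4)$ inputs, and $\eta(A)\leq2H+6$ by Lemma~\ref{lem:complete}. Every path in the statement is therefore low. By Lemmas~\ref{lem:sound} and~\ref{lem:toggle}, it has at least $2^p-1$ moves.
	\end{proof}
\end{theorem}

When no destination is supplied, even the existence of a better partition is NP-hard to decide. From the factor $2$ onward, the escape problem is no harder than that.

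\begin{theorem}\label{thm:escape}
	For fixed $1\leq\rho<2$, the problem $\rho$-\textsc{Escape} is PSPACE-complete for both binary and unary inputs. For fixed $\rho\geq2$, it is NP-complete for binary inputs and solvable in polynomial time for unary inputs.
	\begin{proof}
		The first statement follows from Theorem~\ref{thm:main} and the membership argument in its proof.

		Let $\rho\geq2$. Answer yes exactly when some partition $B$ better than $A$ has $\lambda(A,B)\leq D$. This answer is allowed by \eqref{eq:sandwich}, and $B$ is a certificate for it. The condition on $\lambda$ says that $\Delta(A)\leq D$ and that $q_i(B)=q_i(A)$ whenever $g_i>D$. For unary inputs, we process $i=N,\ldots,1$ and record every attainable pair of count and sum for $B\cap\{i,\ldots,N\}$. We discard the pairs that violate the condition at $i$. This finds all admissible values of $\Delta(B)$ in polynomial time.

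		For NP-hardness, take a subset sum instance with positive integers $a_i$ and a positive target $y$ \cite{karp}. We may assume that $y$ equals neither a single $a_i$ nor $\sum_ia_i$. Let $S=2\sum_ia_i+2y+1$. The inputs are the numbers $2a_i$, the number $2y+1$, and two anchors $3S$ and $2S+4y$. Let the first set of $A$ be $\{3S,2y+1\}$, so that $\delta(A)=2$.

		A better partition is perfect by parity, and it must separate the anchors. The other inputs on the side of $3S$ must then add up to $2y$. This is possible exactly when the subset sum instance has a solution. One move cannot achieve it with the anchors in place, since no $a_i$ equals $y$. Swapping the anchors gives $\delta=4(y-\sum_ia_i)\neq0$. So $A$ is locally 2-optimal. With $D$ equal to the sum of all inputs, we have $\eta(A)\leq D$ if a solution exists and $\eta(A)=\infty$ otherwise.
	\end{proof}
\end{theorem}

We finish with the neighboring move sizes. The second part below is a direct consequence of \cite{cardinal}.

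\begin{theorem}\label{thm:other}
	For $0<\varepsilon\leq1$, the barrier $\beta_1(A,B)$ can be approximated within $1+\varepsilon$ in $(N/\varepsilon)^{O(1/\varepsilon)}$ arithmetic operations and comparisons. For integer inputs, deciding whether $\beta_3(A,B)=0$ is PSPACE-hard, and hence so is approximating $\beta_3$ within any factor.
	\begin{proof}
		\emph{One element.} Let $\mu$ be the largest of $\Delta(A)$, $\Delta(B)$ and the inputs on which $A$ and $B$ differ. Moving $x_i$ requires height at least $x_i$, so $\beta_1\geq\mu$. We can move each differing element once, choosing directions as in Step~\ref{step:choose}. As in Lemma~\ref{lem:path}, this shows that $\beta_1\leq2\mu$. We may assume that $\mu>0$.

		Put $\alpha=\varepsilon\mu/6$, and round the inputs that are at most $3\mu$ down to multiples of $\alpha/N$. Every value of $\delta$ changes by at most $\alpha$. The new barrier $\hat\beta$ thus satisfies $\abs{\hat\beta-\beta_1}\leq\alpha$, and $\hat\beta\leq3\mu$. Inputs above $3\mu$ do not move on an optimal path, so we fix them as in $A$. We divide the remaining inputs into $O(1/\varepsilon)$ classes, each contained in an interval of length $\alpha$.

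		The \emph{type} of a partition lists, for each class, the number and the sum of its elements in the first set. The type determines $\delta$, and there are $(N/\varepsilon)^{O(1/\varepsilon)}$ types. Join two types by an edge of class $\mathcal{K}$ if some partitions of these types differ in one element of $\mathcal{K}$. The attainable types and the edges can be found by the usual dynamic program for subset sums, applied within each class.

		Call $D$ \emph{good} if the graph on the types with $\Delta\leq D$ has a component with the following contents: the types of $A$ and $B$, and an edge of every class on which $A$ and $B$ differ. We find the least good value $D^*$ by trying the values of $\Delta$ at all types. An optimal path shows that $D^*\leq\hat\beta$. We claim that $\hat\beta\leq D^*+4\alpha$.

		Suppose that the current partition has type $\theta$, and that the component contains an edge $\theta\theta'$ of class $\mathcal{K}$. We can replace the part of the first set in $\mathcal{K}$ by any subset of $\mathcal{K}$ with the same size and sum. To do so, pair the departing elements with the arriving ones. Each swap changes $\delta$ by at most $2\alpha$, and these changes add up to zero. Always take a swap whose change opposes the current deviation from $\delta(\theta)$, or any swap if there is no deviation. Then $\delta$ stays within $2\alpha$ of $\delta(\theta)$. Perform each swap as two 1-moves. Add first if $\theta'$ arises from $\theta$ by an addition, and remove first otherwise. The intermediate value of $\delta$ is then within $4\alpha$ of $\delta(\theta')$. So the replacement has height at most $D^*+4\alpha$.

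		Now follow a walk in the component from the type of $A$ to the type of $B$ that uses every required class. Before each edge, replace the part in its class by a subset from which that edge can be taken. After the last edge of a class, replace the part in that class by the part of $B$. The resulting path ends at $B$, which proves the claim. Therefore
		\begin{align*}
			\beta_1\leq D^*+5\alpha\leq\beta_1+6\alpha\leq(1+\varepsilon)\beta_1.
		\end{align*}

		\emph{Three elements.} By \cite[Theorem 3.3]{cardinal}, the following is PSPACE-hard. Given two subsets of a set of positive integers with the same sum $y$, decide whether they are connected by changes of at most three elements that preserve the sum. Let $S$ be the total of the integers. Add $7S-2y$ to the first set and three copies of $2S$ to the second. With the new inputs so placed, a partition is perfect exactly when the subset has sum $y$. Every perfect partition separates $7S-2y$ from all three copies, and a 3-move cannot reverse all four of them. So the subsets are connected exactly when $\beta_3=0$.
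	\end{proof}
\end{theorem}

\section{Conclusion}\label{sec:disc}
Under moves of at most two elements, a locally optimal partition is easy to reach, but the least tolerance needed to improve on it is PSPACE-hard to compute. Allowing twice the barrier reduces travel between two given partitions to sorting and a quadratic number of moves. Every smaller constant factor is PSPACE-hard and can force $2^{\Omega(N^{1/4})}$ moves. This happens even on small integers, where dynamic programming finds a global optimum in polynomial time.

These are worst-case results, and the starting partition is part of the input. We leave open the smallest fixed tolerance at which reachability is PSPACE-complete, which is at most $16$, and whether the path length in Theorem~\ref{thm:long} can be raised to $2^{\Omega(N)}$.

\end{document}
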